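# Near-Minimax Estimation of Dominant Loadings in Exploratory Item Response Analysis with Arbitrarily Many Latent Traits

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exploratory item response analysis retains a few latent traits from data that may be generated by many more. Because the model is nonlinear, the omitted traits bias the loadings on the retained ones. We determine the cost of this effect in the logistic model with $N$ respondents, $J\le N$ items and on average $n$ responses, missing completely at random. Person and item vectors have bounded norms, and $k$ dominant traits are separated from the rest by a fixed spectral gap. The total number of traits is unknown and unrestricted. A polynomial-time estimator recovers the dominant loadings with mean absolute error $(NJ)^{1/4}/\sqrt n+N/n$, up to logarithmic factors. If $n\ge N(\log N)^{10}$ and the required gap is a small enough constant, no estimator improves on this rate by more than a factor $N^{o(1)}$. For complete data, under the same conditions, the bounds agree up to logarithmic factors and the rate is $(NJ)^{-1/4}+1/J$. We also find the corresponding rate for the largest principal angle, and show that joint maximum likelihood with any fixed number of fitted traits can be inconsistent.

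KEY WORDS: Item response theory, minor factors, unknown dimension, minimax rate, max-norm, matrix completion, debiasing

# 1 Introduction

Large item pools are commonly summarized by fitting a multidimensional item response model and rotating the estimated loadings. Chen, Li and Zhang (2017) made this practical at scale with a constrained joint maximum likelihood estimator (CJMLE), which bounds the Euclidean norm of every person vector and item vector. For $J\le N$, they proved that it recovers the loading space at rate $(N/n)^{1/4}$, provided the number of traits $K$ is fixed and known and every trait is strong.

Their application raises a question outside that theory. They retained 15 traits from 696 personality items because 15 predicted best, which gives no reason to think that only 15 exist. Psychometricians have long regarded the retained factors as the largest of a great many (Tucker, Koopman and Linn, 1969; Stout, 1990). In a linear model, the leading principal components can be estimated without fitting the others (Chamberlain and Rothschild, 1983). In a logistic model, omitted variation attenuates the remaining coefficients (Gail, Wieand and Piantadosi, 1984). How accurately can the dominant loadings be estimated when any number of minor traits may be present?

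Later work has sharpened the rates and added distribution theory for joint likelihood, gradient descent and marginal likelihood (Chen and Li, 2022; Wang, 2022; Huang and Gu, 2026; Cui and Xu, 2026a). These results fit all $K$ traits, and their bounds either treat $K$ as fixed or deteriorate as it grows. Cui and Xu (2026b) show that a flexible latent distribution can absorb one sufficiently weak factor.

The norm constraint of Chen et al. remains meaningful for every $K$, since it defines a ball in the max-norm. On that ball the logit matrix can be estimated with root mean square error $(N/n)^{1/4}$, which is optimal (Cai and Zhou, 2013; see also Davenport et al., 2014). Perturbation theory transfers this rate to the dominant loadings. We know of no better bound that is free of $K$.

We show that on this ball, with a fixed spectral gap and responses missing completely at random, the minimax mean absolute error of the dominant loadings is
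$$
\Big\{\frac{(NJ)^{1/4}}{\sqrt n}+\frac Nn\Big\}\,N^{o(1)}. \tag{1}
$$
Here $J\le N$, and the lower bound requires $n\ge N(\log N)^{10}$ and a small enough gap constant. Up to logarithms, our upper bound is at most the square of the previous one, and it is attained in polynomial time. When $N\asymp J$, it equals the parametric rate $\sqrt{J/n}$ up to logarithms. When $N$ is polynomially larger than $J$, the parametric rate is impossible.

The first term has a simple explanation. A trait is hidden in the noise when its normalized singular value is below $s=(NJ)^{1/4}/\sqrt n$. This scale is familiar from linear problems with unbalanced dimensions (Cai et al., 2021). The norm bound leaves room for about $1/s$ such traits. Together they have variance $s$, so they shift the loadings by an amount of order $s$. The difficulty in the upper bound is to remove the bias from all the stronger traits, including those whose scores cannot be estimated for any individual respondent.

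Our estimator adapts the EM iteration for weighted low rank approximation (Srebro and Jaakkola, 2003) and convex feature learning (Argyriou, Evgeniou and Pontil, 2008) to the matrix of odds. It then applies an orthogonal score (Chernozhukov et al., 2018) to several independent pilot estimates, in the spirit of Newey and Robins (2018). The lower bounds use moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) and the link between spectral moments and cycle counts (Kong and Valiant, 2017).

Section 2 defines the target and the estimator, Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Appendix.

# 2 Method

## 2.1 Model

Respondent $i$ has a vector $\theta_i\in\mathbb R^K$ and item $j$ has a vector $a_j\in\mathbb R^K$, both treated as fixed parameters. The binary responses are independent, with
$$
P(Y_{ij}=1)=P_{ij}=\sigma(M_{ij}),\qquad M_{ij}=a_j^\top\theta_i,\qquad \sigma(x)=\frac{e^x}{1+e^x}.
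$$
Intercepts correspond to a constant coordinate of $\theta_i$. We observe $Y_{ij}$ when $\omega_{ij}=1$. The expected number of observed responses is $n$, and $\bar p=n/(NJ)$. Throughout, $J\le N$ and $N\ge10$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_*$ the nuclear norm, and $\circ$ the entrywise product. Rows of $N\times J$ matrices, such as $Y_i$, are treated as column vectors.

## 2.2 Dominant Loadings

Let $G=M^\top M/(NJ)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For a fixed $k<J$, let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, and let $V$ contain the corresponding orthonormal eigenvectors. The *dominant loading matrix* is
$$
B=\sqrt J\,V\Lambda^{1/2},
$$
with rows $b_1,\dots,b_J$. It is the loading matrix of the best rank-$k$ approximation to $M$ when the trait scores have identity second moment matrix. If $K=k$ and $M$ has rank $k$, it is the usual loading matrix under that normalization.

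Allowing for rotation, we measure error by
$$
\mathcal L(\hat B,B)=\min_{O^\top O=I_k}\frac1J\sum_{j=1}^J\|O\hat b_j-b_j\|. \tag{2}
$$

## 2.3 Working with the Odds

Put $Q_{ij}=1-P_{ij}$ and $W_{ij}=e^{M_{ij}}$. The odds satisfy an estimating equation that is linear in the unknown:
$$
E\{Y_{ij}-(1-Y_{ij})w\}=Q_{ij}(W_{ij}-w).
$$
We solve it for each respondent, sharing information across items through a $J\times J$ smoothing matrix. Set
$$
T=\lceil(\log N)^2\rceil,\qquad p=\bar p/T^3,\qquad \ell=\min\big\{(p\sqrt{NJ})^{1/2}/T,\ Jp/T^5\big\}.
$$
The admissible smoothers form the set
$$
\mathcal S=\{H(I+H)^{-1}:H\succeq0,\ \max_jH_{jj}\le\ell/J\}.
$$
Equivalently, $S\succeq0$ and $I-S\succeq e_je_j^\top/(1+\ell/J)$ for every coordinate vector $e_j$. Linear optimization over $\mathcal S$ is therefore a semidefinite program. Every $S\in\mathcal S$ satisfies $0\preceq S\preceq I$ and $S_{jj}\le\ell/J$.

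Assign each observed response independently and uniformly to one of $T^3$ batches. Let $D_{it}$ be diagonal, with $j$th entry $1/p$ if response $(i,j)$ is in batch $t$ and zero otherwise. Define
$$
\mathcal U_{it}(m)=m+D_{it}\{Y_i-(1-Y_i)\circ m\}.
$$
A *chain* for respondent $i$ starts at $m=0$ and applies $m\leftarrow S\,\mathcal U_{it}(m)$ for $T$ distinct batches. Its output estimates $W_i$.

To return to the logit scale, we use the working responses of logistic regression,
$$
\psi_1(w)=\log w+\frac{1+w}{w},\qquad \psi_0(w)=\log w-(1+w).
$$
Direct calculation gives
$$
(P_{ij}\psi_1+Q_{ij}\psi_0)(W_{ij})=M_{ij},\qquad (P_{ij}\psi_1+Q_{ij}\psi_0)'(W_{ij})=0. \tag{3}
$$
Let $\Psi_y$ be the unique symmetric function of $T$ arguments that is affine in each and for which $\Psi_y(w,\dots,w)$ is the degree-$T$ Taylor polynomial of $\psi_y$ at $e^C$. Here $C$ is the norm bound in assumption A1 below. Independent centered errors in the arguments of $\Psi_y$ create no bias.

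## 2.4 Algorithm

Write $\mathrm{sym}(X)=(X+X^\top)/2$. No batch is used twice for the same respondent.

**Algorithm 1.**

1. *(Initialization)* Input the data, $n$, $C$ and $k$. Set $S=0$ and $\mathcal I=\{1,\dots,N\}$.

2. *(Learning the smoother)* Repeat the following $T$ times.
   - Form $\mathcal I'$ by selecting each member of $\mathcal I$ independently with probability $1/T$.
   - For each $i\in\mathcal I'$, run a chain and apply one further update $\mathcal U_{it}$ without smoothing, obtaining $\hat Z_i$. Repeat on new batches to obtain $\hat Z_i'$.
   - Replace $S$ by a maximizer over $S'\in\mathcal S$ of $\sum_{i\in\mathcal I'}\hat Z_i^\top S'\hat Z_i'$. An additive error of 1 in the objective is allowed.
   - Remove $\mathcal I'$ from $\mathcal I$.

3. *(Debiasing)* For each remaining $i\in\mathcal I$, run $T$ chains with outputs $m^{(1)},\dots,m^{(T)}$. With one further batch $t$, set
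$$
\hat M_{ij}=(D_{it})_{jj}\ \mathrm{clip}\big\{\Psi_{Y_{ij}}(m^{(1)}_j,\dots,m^{(T)}_j)\big\},
$$
where clip truncates to $[-10e^C,10e^C]$. Repeat on new batches to obtain $\hat M_i'$.

4. *(Output)* With $\gamma=(1-1/T)^T$, let
$$
\hat G=\frac1{\gamma NJ}\sum_{i\in\mathcal I}\mathrm{sym}(\hat M_i\hat M_i'^\top).
$$
Form $\hat B$ from the leading $k$ eigenpairs of $\hat G$ as in Section 2.2, replacing negative eigenvalues by zero. Project each row onto the ball of radius $C$.

The algorithm solves $T$ semidefinite programs and one eigenvalue problem. The functions $\Psi_y$ are evaluated through elementary symmetric polynomials. The running time is thus polynomial in $N$ and does not involve $K$.

# 3 Theory

We keep the first two assumptions of Chen et al. (2017) and drop their restriction on $K$.

**A1.** $\|\theta_i\|^2\le C$ and $\|a_j\|^2\le C$ for all $i,j$. The dimension $K$ is arbitrary.

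**A2.** The $\omega_{ij}$ are independent Bernoulli$(\bar p)$ variables, independent of the responses.

Their third assumption, that all traits are strong, is replaced by a gap that makes the target well defined.

**A3.** $\lambda_k-\lambda_{k+1}\ge g$ for a constant $g>0$.

Let $\mathcal M$ be the set of logit matrices satisfying A1 and A3. All constants below depend only on $C$, $k$ and $g$.

**Theorem 1.** *Under A1–A3, with $J\le N$, Algorithm 1 satisfies*
$$
\sup_{M\in\mathcal M}E\,\mathcal L(\hat B,B)\le C_1\Big\{(\log N)^7\frac{(NJ)^{1/4}}{\sqrt n}+(\log N)^{18}\frac Nn\Big\}.
$$

**Theorem 2.** *Assume A2, $g\le C^2/(32k^2)$, $J\le N$ and $n\ge N(\log N)^{10}$. For all sufficiently large $N$,*
$$
\inf_{\hat B}\sup_{M\in\mathcal M}E\,\mathcal L(\hat B,B)\ge c_1\Big\{\frac{(NJ)^{1/4}}{\sqrt n\,(\log N)^2}+\frac Nn\,e^{-C_2\sqrt{\log N}}\Big\},
$$
*with $c_1>0$. The bound persists if $O$ in (2) ranges over all $k\times k$ matrices. If $n=NJ$, the exponential factor can be removed.*

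These theorems establish (1), and they have three consequences.

First, for complete data the rate is $(NJ)^{-1/4}+J^{-1}$ up to logarithms. On a given item pool, more respondents reduce the worst-case error only as $N^{-1/4}$, and they stop helping near $N=J^3$.

Second, the design matters. The parametric rate $\sqrt{J/n}$ does not depend on how many people share the $n$ responses, whereas (1) increases with $N$. Giving a few items to very many people has a cost that the parametric rate does not show.

Third, the bias is not a common rescaling of the loadings. No oblique rotation or change of scale removes it.

We next consider the largest principal angle, the loss used by Chen et al. It is more sensitive than (2) to a small group of poorly estimated items, and it has a different rate.

**Theorem 3.** *Under A1–A3, with $J\le N$, there is an estimator $\hat V$ of the column space of $B$ such that*
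$$
\sup_{M\in\mathcal M}E\sin\angle(\hat V,V)\le C_3\sqrt{N\log N/n}.
$$
*Under the conditions of Theorem 2, every estimator has worst-case risk at least $c_1\sqrt{N/n}\,e^{-C_2\sqrt{\log N}}$. If $n=NJ$, the exponential factor can be removed.*

The estimator in Theorem 3 solves a nonconvex problem, and we make no claim about its running time.

Finally, fitting a fixed number of extra traits does not remove the bias.

**Proposition 1.** *Let $k=1$ and $g\le C^2/8$, and suppose the data are complete. Fix $K_0\ge1$. Let $\hat B$ be the dominant loadings of the logit matrix fitted by the CJMLE with $K_0$ traits and bound $C$. There is a sequence in $\mathcal M$, with $N\ge J\to\infty$, along which $\mathcal L(\hat B,B)\ge c/K_0$ with probability tending to one. The constant $c>0$ depends only on $C$.*

# 4 Discussion

Under a norm bound and a spectral gap, the dominant loadings can be estimated without knowing how many traits exist. Their optimal error is governed by traits too weak to be recovered, and it can be polynomially larger than the parametric error.

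The results concern rates. The logarithmic powers in Theorem 1 are large, the constants grow rapidly with $C$, and Algorithm 1 discards data to obtain independence. We have not studied it numerically. With missing data, a subpolynomial gap remains in the second term of (1). Closing that gap, finding an estimator that reuses the data, and treating ordinal items and nonuniform designs are open problems.

# 5 Appendix

We write $\lesssim$ for inequality up to a constant depending on $C,k,g$. Terms $o(1)$ tend to zero uniformly as $N\to\infty$.

We use the Davis–Kahan and Wedin theorems (Stewart and Sun, 1990) and the matrix Bernstein inequality (Tropp, 2012). The latter states that independent centered symmetric $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum EX_i^2\|\le v$ satisfy
$$
P\Big(\big\|\sum X_i\big\|\ge x\Big)\le2d\exp\{-x^2/(2v+2bx/3)\}.
$$
It applies to rectangular matrices by symmetric dilation.

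## 5.1 Proof of Theorem 1

Since $T/\ell=\max\{T^{7/2}(NJ)^{1/4}/\sqrt n,\ T^9N/n\}$, it suffices to prove $E\mathcal L\lesssim T/\ell$. We have $\|b_j\|^2\le JG_{jj}\le C^2$. The loss is therefore at most $2C$, and the final projection cannot increase it. We may assume that $N$ is large and $\ell\ge1$. Then
$$
1/p\le J,\qquad h:=\ell/(Jp)\le T^{-5},\qquad T^2\ell^2\le p\sqrt{NJ}. \tag{4}
$$
Put $q=1/(1+e^C)$, so that $q\le P_{ij},Q_{ij}\le1-q$.

### A potential for the smoother

For $S=H(I+H)^{-1}$, let $\mathrm{pen}_H(m)=\sup_y(2y^\top m-y^\top Hy)$. This function is jointly convex in $(H,m)$. The minimum of $\|z-m\|^2+\mathrm{pen}_H(m)$ is $z^\top(I-S)z$, attained at $m=Sz$. Define
$$
f_i(S)=\min_m\Big\{\sum_jQ_{ij}(W_{ij}-m_j)^2+\mathrm{pen}_H(m)\Big\},\qquad F(S)=\frac1{NJ}\sum_{i\in\mathcal I}f_i(S).
$$
Fix $S$ and $\mathcal I$. Let $\mu_i$ be the minimizer, and put
$$
r_i=W_i-\mu_i,\qquad Z_i=\mu_i+Q_i\circ r_i,\qquad \Phi(S')=\frac1{NJ}\sum_{i\in\mathcal I}Z_i^\top(I-S')Z_i.
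$$

**Lemma 1.**

(a) *There is an orthogonal projection $\Pi$ of rank at most $\ell$ with $\|(I-\Pi)W_i\|^2\lesssim J/\ell$ for all $i$.*

(b) *We have $\mu_i=SZ_i$, $\|r_i\|^2\lesssim f_i(S)\lesssim J$, and $\max_jr_{ij}^2\lesssim1+\ell f_i(S)/J$.*

(c) *There are $\kappa\ge0$ and $S^\circ\in\mathcal S$ such that $F(S')\le\Phi(S')+\kappa$ for all $S'\in\mathcal S$, and*
$$
\Phi(S^\circ)+\kappa\le(1-q)F(S)+O(1/\ell).
$$

*Proof.* The map $\phi(x)=(x^{\otimes d}/\sqrt{d!})_{d\ge0}$ satisfies $\langle\phi(x),\phi(y)\rangle=e^{x^\top y}$. Hence $H^*_{jj'}=(\ell/J)e^{-C}e^{a_j^\top a_{j'}}$ defines an admissible matrix, and Cauchy–Schwarz gives
$$
(y^\top W_i)^2\le e^{2C}(J/\ell)\,y^\top H^*y .
$$
Thus $\mathrm{pen}_{H^*}(W_i)\le e^{2C}J/\ell$. Let $\Pi$ project onto the eigenvectors of $H^*$ with eigenvalue at least 1. Its rank is at most $\mathrm{tr}\,H^*\le\ell$, and taking $y=(I-\Pi)W_i$ proves (a).

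For each coordinate, with indices omitted,
$$
(Z-m)^2+PQr^2=Q(W-m)^2+P(m-\mu)^2. \tag{5}
$$
So $\mu_i$ also minimizes $\|Z_i-m\|^2+\mathrm{pen}_H(m)$, and $\mu_i=SZ_i$. The bounds in (b) follow from $Q_{ij}\ge q$, the trial value $m=0$, and $\mu_{ij}^2\le H_{jj}\,\mathrm{pen}_H(\mu_i)$.

For (c), take $\kappa=(NJ)^{-1}\sum_{i\in\mathcal I}\sum_jP_{ij}Q_{ij}r_{ij}^2$. The first inequality follows from (5). For the second, use
$$
H^\circ=(1-q)H+qH^*,\qquad m=(1-q)\mu_i+qW_i.
$$
The right side of (5) becomes $\{(1-q)^2Q+q^2P\}r^2\le(1-q)Qr^2$. By convexity, the penalty is at most $(1-q)\mathrm{pen}_H(\mu_i)+O(J/\ell)$. Sum over $i$. ∎

### One chain

Fix a respondent, drop the index $i$, and write $f=f_i(S)+1$. Let $\mathcal B$ be the σ-field of batch memberships. Given $\mathcal B$, different batches are independent. Regard $Q$ as a diagonal matrix where needed, and put
$$
X_t=D_t\,\mathrm{diag}(1-Y),\qquad \varepsilon_t=D_t\{Y-(1-Y)\circ W\}.
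$$
Then $E(\varepsilon_t\mid\mathcal B)=0$. For each $t$, the diagonal entries of $X_t$ are independent, with means $Q_j$ and variances at most $1/p$. Also
$$
\mathcal U_t(m)-Z=(I-X_t)(m-\mu)+(X_t-Q)r+\varepsilon_t. \tag{6}
$$

Let $\mathcal E$ be the event that every batch satisfies
$$
\|S^{1/2}(X_t-Q)S^{1/2}\|\le q/2,\qquad \|S^{1/2}D_tS^{1/2}\|\le2,\qquad \mathrm{tr}\,D_t\le2J.
$$
For the first two conditions, apply matrix Bernstein to the sum over items, with $b,v\le h$. For the third, use $Jp\ge T^5$ and a binomial tail bound. This gives $P(\mathcal E^c)\le e^{-T^4}$.

All chain quantities are bounded by $N^{O(T)}=e^{O(T^{3/2})}$. An event of probability at most $e^{-T^2}$ therefore contributes less than any fixed power of $1/N$ to their first and second moments.

**Lemma 2.** *The output of a chain is $m=\mu+\zeta+\xi$, where $E(\xi\mid\mathcal B)=0$ and the following hold.*

(a) *$E\|\zeta\|^2\lesssim T^{-3}f$ and $E\zeta_j^2\lesssim\ell f/J$.*

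(b) *If $x$ is determined by $\mathcal B$ and the responses outside the chain, then*
$$
E(x^\top\xi)^2\lesssim(T^2/p)E(x^\top Sx)+N^{-10}\,\mathrm{ess\,sup}\|x\|^2 .
$$

(c) *For any fixed $c>0$ and large $N$, $P(|\xi_j|>c)\le e^{-T^2}$.*

(d) *On $\mathcal E$, $m=S^{1/2}u$ with $\|u\|^2\lesssim J$.*

*Proof.* Number the batches of the chain $1,\dots,T$. Write the iterates as $S^{1/2}u_t$, where $u_0=0$ and $u_t=S^{1/2}\mathcal U_t(S^{1/2}u_{t-1})$. Put $u_*=S^{1/2}Z$ and $A_t=S^{1/2}(I-X_t)S^{1/2}$. By (6),
$$
u_t-u_*=A_t(u_{t-1}-u_*)+S^{1/2}(X_t-Q)r+S^{1/2}\varepsilon_t .
$$
On $\mathcal E$, $\|A_t\|\le1-q/2$. Define
$$
\xi=\sum_{t=1}^TS^{1/2}A_T\cdots A_{t+1}S^{1/2}\varepsilon_t,
$$
and write the remaining part of $m-\mu$ given by the recursion as $\zeta=S^{1/2}w$. Each term of $\xi$ is centered given $\mathcal B$.

We have $E\|S^{1/2}(X_t-Q)r\|^2\le h\|r\|^2$ and $\|u_*\|^2\lesssim J$. Hence
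$$
E\|w\|^2\lesssim J(1-q/2)^{2T}+T^2h\|r\|^2+N^{-10}\lesssim T^{-3}f .
$$
Since $\zeta_j^2\le S_{jj}\|w\|^2$, this proves (a).

The $t$th term of $x^\top\xi$ is $y^\top S^{1/2}\varepsilon_t$, with $y=A_{t+1}\cdots A_TS^{1/2}x$. Condition on $\mathcal B$ and all responses outside batch $t$. Suppose that the later $A_s$ are contractions and $\|S^{1/2}D_tS^{1/2}\|\le2$. This event contains $\mathcal E$ and is determined by the conditioning. On it, the term is a linear combination of independent bounded centered variables, whose squared coefficients sum to
$$
y^\top S^{1/2}D_tS^{1/2}y/p\le2x^\top Sx/p .
$$
Summing the $T$ terms gives (b). For $x=e_j$ the last bound is at most $2T^{-5}$, and Hoeffding's inequality at level $c/T$ gives (c).

Finally, $u_t=A_tu_{t-1}+S^{1/2}D_tY$. On $\mathcal E$ we have $\|S^{1/2}D_tY\|^2\le2\,\mathrm{tr}\,D_t\le4J$, and summing a geometric series gives (d). ∎

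### One round of Step 2

**Lemma 3.** *Condition on the preceding rounds. With probability at least $1-N^{-2}$, the new smoother $\hat S$ satisfies*
$$
F(\hat S)\le(1-q/2)F(S)+O(1/\ell),
$$
*where both potentials use the set $\mathcal I$ at the start of the round.*

*Proof.* The data of respondents in $\mathcal I$ are independent of the preceding rounds. Put
$$
\hat\Sigma=\frac TN\sum_{i\in\mathcal I'}\mathrm{sym}(\hat Z_i\hat Z_i'^\top),\qquad \Sigma=\frac1N\sum_{i\in\mathcal I}Z_iZ_i^\top .
$$
For $S'\in\mathcal S$, write $U=S'-S^\circ$ and $\mathcal R(S')=\Phi(S')+\Phi(S^\circ)+F(S)+1/\ell$. We shall show that
$$
|\mathrm{tr}\{(\hat\Sigma-\Sigma)U\}|\le o(1)\,J\mathcal R(S')\quad\text{for all }S'\in\mathcal S. \tag{7}
$$
We use repeatedly that
$$
\|Uz\|^2\le2z^\top(2I-S'-S^\circ)z,\qquad \|U\|\le1,\qquad \|U\|_F^2\le\|U\|_*\le2\ell. \tag{8}
$$

*Bias.* For one respondent, let $X$ and $\varepsilon$ belong to the final, unsmoothed update. By (6),
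$$
\hat Z=Z+\Delta+\Xi,\qquad \Delta=(I-X)\zeta+(X-Q)r,\qquad \Xi=(I-X)\xi+\varepsilon .
$$
Given the batches of the chain, the diagonal entries of $X$ are independent, with means in $[0,2]$ and variances at most $2/p$. Lemma 2(a) and $S'_{jj}\le\ell/J$ therefore give
$$
\|E\Delta\|^2+\sup_{S'\in\mathcal S}E(\Delta^\top S'\Delta)\lesssim T^{-3}f .
$$
The two copies are independent given $\mathcal B$, and $E(\Xi\mid\mathcal B)=0$. Consequently
$$
E(\hat Z^\top U\hat Z')-Z^\top UZ=2(E\Delta)^\top UZ+E(\Delta^\top U\Delta').
$$
Summing over respondents and using (8) and Cauchy–Schwarz,
$$
|\mathrm{tr}\{(E\hat\Sigma-\Sigma)U\}|\lesssim T^{-3/2}J\mathcal R(S'). \tag{9}
$$

*Second moments.* We bound the parts of $\hat Z$ in turn.

- By Lemma 1, $\|Z-\Pi W\|^2\lesssim f+J/\ell$.
- The second moment matrix of $(X-Q)r$ is diagonal, with entries $O((1+\ell f/J)/p)$.
- Conditioning on the chain, that of $(I-X)\zeta$ is a positive semidefinite matrix of trace $O(f)$ plus a diagonal matrix with entries $O(\ell f/(Jp))$.
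- That of $\Xi$ has norm $O(T^2/p)$. Indeed, $\|E\varepsilon\varepsilon^\top\|\lesssim1/p$, and Lemma 2(b) applies to $x=(I-X)x_0$, for which $E(x^\top Sx)\le(1+h)\|x_0\|^2$.

It follows that
$$
\frac1N\sum_{i\in\mathcal I}E\hat Z_i\hat Z_i^\top\preceq\Gamma:=L_0^\top L_0+L_1^\top L_1+\delta I .
$$
Here the rows of $L_0$ are a constant multiple of $\Pi W_i/\sqrt N$, and
$$
\|L_1\|_F^2\lesssim J\{F(S)+1/\ell\},\qquad \delta\asymp(T^2/p)\{1+\ell F(S)\}.
$$

*Fluctuation.* On $\mathcal E$, Lemma 2(d) gives
$$
\|\hat Z\|^2\lesssim\|m\|^2+(\mathrm{tr}\,D_t+m^\top D_tm)/p\lesssim J/p .
$$
Thus $z_i=\Gamma^{-1/2}\hat Z_i1_{\mathcal E}$ satisfies $\|z_i\|^2\lesssim J/T^2$, as does its copy $z_i'$. Also
$$
\mathrm{sym}(zz'^\top)^2\preceq(\|z'\|^2zz^\top+\|z\|^2z'z'^\top)/2 .
$$
Apply matrix Bernstein to the centered versions of $(T/N)1\{i\in\mathcal I'\}\,\mathrm{sym}(z_iz_i'^\top)$, with $b,v\lesssim J/(TN)$. Truncation to $\mathcal E$ has a negligible effect. With probability at least $1-N^{-2}$,
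$$
\|\Gamma^{-1/2}(\hat\Sigma-E\hat\Sigma)\Gamma^{-1/2}\|\lesssim\epsilon:=\sqrt{J/(N\log N)}. \tag{10}
$$

Stack $L_0$, $L_1$ and $\sqrt\delta I$ into a matrix $L$. Then $\|\Gamma^{1/2}U\Gamma^{1/2}\|_*=\|LUL^\top\|_*$. Put $\alpha=\mathrm{tr}\{L_0(2I-S'-S^\circ)L_0^\top\}$, which is $O(J\mathcal R(S'))$.

By (8) and $\mathrm{rank}\,L_0\le\ell$, the diagonal blocks of $LUL^\top$ have nuclear norms at most $\alpha$, $\|L_1\|_F^2$ and $2\delta\ell$. The off-diagonal blocks have nuclear norms at most
$$
\sqrt{2\alpha}\,\|L_1\|_F,\qquad \sqrt{2\alpha\delta\ell},\qquad \sqrt{2\delta\ell}\,\|L_1\|_F .
$$
So (10) gives $|\mathrm{tr}\{(\hat\Sigma-E\hat\Sigma)U\}|\lesssim\epsilon\{J\mathcal R(S')+\delta\ell\}$. By (4),
$$
\frac{\epsilon\delta\ell}J\lesssim\frac{T^2\ell\{1+\ell F(S)\}}{p\sqrt{NJ\log N}}\le\frac{1/\ell+F(S)}{\sqrt{\log N}} .
$$
Together with (9), this proves (7).

*Conclusion.* We have $\Phi(S')-\Phi(S^\circ)=-\mathrm{tr}(\Sigma U)/J$. The choice of $\hat S$ gives $\mathrm{tr}\{\hat\Sigma(\hat S-S^\circ)\}\ge-T/N$. Hence
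$$
\Phi(\hat S)\le\Phi(S^\circ)+o(1)\mathcal R(\hat S)+1/\ell .
$$
Since $\Phi(S^\circ)\le F(S)+O(1/\ell)$, rearranging yields $\Phi(\hat S)\le\Phi(S^\circ)+o(1)F(S)+O(1/\ell)$. Lemma 1(c) finishes the proof. ∎

Removing respondents can only decrease $F$, and initially $F\lesssim1$. After $T$ rounds, with probability at least $1-TN^{-2}$,
$$
F(S)\lesssim1/\ell. \tag{11}
$$

### Debiasing

**Lemma 4.** *Condition on Step 2. For each $i\in\mathcal I$ there are $\beta_{ij}\ge0$, with $\sum_j\beta_{ij}\lesssim T\{f_i(S)+1\}$, such that*
$$
|E\hat M_{ij}\hat M'_{ij'}-M_{ij}M_{ij'}|\le\beta_{ij}+\beta_{ij'}\qquad(j\ne j').
$$

*Proof.* Drop $i$ and let $\rho=e^{-C}/2$. The complex disc $|w-e^C|\le e^C-\rho$ contains the disc of radius $\rho$ about each $W_j$. On it, the Taylor polynomials of $\psi_0$ and $\psi_1$ have error $O(e^{-cT})$. Summing the absolute values of their terms bounds them by $5e^C$.

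Their coefficients $c_{y,d}$ at $W_j$ therefore satisfy $|c_{y,d}|\le5e^C\rho^{-d}$. By the uniqueness of $\Psi_y$,
$$
\Psi_y(W_j+x_1,\dots,W_j+x_T)=\sum_{d=0}^Tc_{y,d}\,\bar e_d(x),
$$
where $\bar e_d$ averages all products of $d$ distinct coordinates. If $\max_s|x_s|\le\rho/2$, clipping is inactive. By (3) and Cauchy's estimates, at such a point
$$
P_j\Psi_1+Q_j\Psi_0=M_j+O(e^{-cT}+\max_sx_s^2). \tag{12}
$$

For chain $s$, put $x_s=m_j^{(s)}-W_j=(\zeta_j^{(s)}-r_j)+\xi_j^{(s)}$. Define $\bar x_s$ by replacing either of these two terms by zero when its absolute value exceeds $\rho/4$. Let
$$
\nu_j^{(s)}=(\zeta_j^{(s)}-r_j)^2+(\xi_j^{(s)})^2\,1\{|\xi_j^{(s)}|>\rho/4\}.
$$
Because $E(\xi_j^{(s)}\mid\mathcal B)=0$,
$$
P(\bar x_s\ne x_s\mid\mathcal B)+\{E(\bar x_s\mid\mathcal B)\}^2\lesssim E(\nu_j^{(s)}\mid\mathcal B).
$$

When $j$ lies in the further batch, $Y_j,\bar x_1,\dots,\bar x_T$ are independent given $\mathcal B$. Conditional expectations then pass inside $\Psi_y$, which is affine in each argument. By (12), the clipped quantity in Step 3 has conditional mean
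$$
M_j+O\Big(e^{-cT}+\sum_sE(\nu_j^{(s)}\mid\mathcal B)\Big).
$$
It is also bounded, and the two copies are independent given $\mathcal B$.

Let $D$ and $D'$ belong to the two further batches. For $j\ne j'$, the product $D_{jj}D'_{j'j'}$ has mean 1. Its conditional mean given the batches of any one chain is at most 4. The required inequality thus holds with $\beta_{ij}$ a constant multiple of $e^{-cT}+TE\nu_j^{(1)}$. Lemmas 1(b), 2(a) and 2(c) give $\sum_jE\nu_j^{(1)}\lesssim f$. ∎

### From the Gram matrix to the loadings

Put $v=T/\ell$. We claim that, with probability $1-O(T/N^2)$,
$$
\hat G=G+R_1+R_2,\qquad |(R_1)_{jj'}|\le\frac{\beta_j+\beta_{j'}}J,\qquad \|R_2\|\lesssim v, \tag{13}
$$
where $0\le\beta_j\lesssim1$ and $J^{-1}\sum_j\beta_j\lesssim v$.

Take $R_1$ to be the off-diagonal bias of $\hat G$ given Step 2, relative to $G_{\mathcal I}=(\gamma NJ)^{-1}\sum_{i\in\mathcal I}M_iM_i^\top$. Lemma 4, (11) and $\gamma\ge1/4$ give the stated bound. The $\beta_j$ may be capped at a constant because all entries of $JR_1$ are bounded.

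Three terms make up $R_2$.

- The diagonal of $\hat G$ is zero, which contributes $O(1/J)$.
- Each respondent belongs to the final $\mathcal I$ independently with probability $\gamma$. Matrix Bernstein gives $\|G_{\mathcal I}-G\|\lesssim\sqrt{\log N/N}$.
- On $\mathcal E$, $\|\hat M_i\|^2\lesssim J/p$. Also $\|E\hat M_i\hat M_i^\top\|\lesssim J+1/p\lesssim J$. Matrix Bernstein, with both parameters of order $1/(pN)$, bounds the fluctuation of $\hat G$ by $O(\sqrt{\log N/(pN)})$.

Each is $O(1/\ell)$ by (4), which proves (13).

Let $R=R_1+R_2$, so that $\|R\|\lesssim\sqrt v$. We may assume that $v$ is below a small constant. Let $\mathcal C$ be the contour at distance $g/2$ from $[\lambda_k,\lambda_1]$. It encloses exactly the leading $k$ eigenvalues of both $G$ and $\hat G$.

Integrate the resolvent expansion against $\sqrt z$ and multiply on the right by $\sqrt JV$. Before the final projection, this gives
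$$
\hat B\hat V^\top V-B=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\sqrt z\,(z-G)^{-1}R\sqrt JV(z-\Lambda)^{-1}dz+R_3,
$$
where $\hat V$ contains the leading eigenvectors of $\hat G$ and $\|R_3\|_F\lesssim\sqrt J\|R\|^2\lesssim\sqrt Jv$. The singular values of $\hat V^\top V$ are cosines of angles of order $\|R\|$. That matrix is therefore within $O(v)$ of an orthogonal one.

Write $|x|_1=J^{-1}\sum_j|x_j|\le\|x\|/\sqrt J$. Since $\max_j|(Gx)_j|\le C^2|x|_1$ and $\lambda_k\ge g$, the entries of $\sqrt JV$ are bounded. By (13), every column of $R\sqrt JV$ has $|\cdot|_1$-norm $O(v)$.

Finally, the identity $(z-G)^{-1}=z^{-1}\{I+(z-G)^{-1}G\}$ shows that $|(z-G)^{-1}x|_1\lesssim|x|_1$ on $\mathcal C$. Thus $\mathcal L(\hat B,B)\lesssim v$. The exceptional event contributes $O(T/N^2)$ to the risk. ∎

## 5.2 Proof of Theorem 2

Symbols local to Section 5.1 are reused here. Let $\|X\|_{\max}$ be the least product of the maximal row norms of $X_1$ and $X_2$ over all factorizations $X=X_1X_2^\top$. This is a norm, and it dominates both $\max|X_{ij}|$ and $\|X\|/\sqrt{NJ}$. Taking tensor products shows that it is submultiplicative under entrywise products. Assumption A1 holds for some $K$ exactly when $\|M\|_{\max}\le C$.

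Put $m_0=C/2$ and $p_0=\sigma(m_0)$, and expand
$$
\varphi(x)=\sigma^{-1}(p_0+x)-m_0=\sum_{d\ge1}\varphi_dx^d .
$$
Here $\varphi_2>0$. Choose $\eta>0$ so that $[p_0-\eta,p_0+\eta]\subset(1/2,1)$ and $\sum|\varphi_d|\eta^d\le m_0/4$.

For $\|X\|_{\max}\le\eta$, the probabilities $P_{ij}=p_0+X_{ij}$ have logits
$$
M=m_0\mathbf 1\mathbf 1^\top+H,\qquad H_{ij}=\varphi(X_{ij}),\qquad \|H\|_{\max}\le m_0/4. \tag{14}
$$
Thus A1 holds and $\lambda_1-\lambda_2\ge C^2/8$. Let $b\in\mathbb R^J$ be the leading loading vector, with positive sign.

**Lemma 5.** *Let $e=\|H\|/\sqrt{NJ}$. Let $\kappa$ be the larger of the root mean squares of the row means and of the column means of $H$. Then*
$$
\|b-m_0\mathbf 1-H^\top\mathbf 1/N\|\lesssim e\kappa\sqrt J .
$$

*Proof.* Use orthonormal bases that begin with the constant vectors. Then $M/\sqrt{NJ}$ has first diagonal entry at least $3m_0/4$, a complementary block of norm at most $m_0/4$, and off-diagonal blocks of norm at most $\kappa$. By Wedin's theorem, its leading left singular vector $u$ is within $O(\kappa)$ of $\mathbf 1/\sqrt N$. Now use $b=M^\top u/\sqrt N$, $\mathbf 1^\top u/\sqrt N=1-O(\kappa^2)$ and $\kappa\le e$. ∎

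### Reduction to two priors

We shall construct pairs of priors on $X$, indexed by $h\in\{0,1\}$. Under both, $X$ vanishes outside a set $\mathcal J$ of columns, with $f=|\mathcal J|/J\le1/2$. For bounded numbers $\alpha_0,\alpha_1$ and $\Delta=|\alpha_1-\alpha_0|$, the priors will satisfy:

(i) the two distributions of the data are within total variation distance $1/10$;

(ii) under prior $h$, $\|b-m_0\mathbf 1-\alpha_h\mathbf 1_{\mathcal J}\|/\sqrt J=o_P(\sqrt f\Delta)$.

For $k>1$, use $k$ diagonal blocks of size $\lfloor N/k\rfloor\times\lfloor J/k\rfloor$. Put (14) in the first block, the constant $m_0$ in the others, and zero logits elsewhere. Assumption A1 still holds, and the gap is at least $C^2/(32k^2)$. Up to rotation and a common constant factor, $B$ consists of the leading loading vectors of the blocks. Replacing $N,J$ by the block sizes changes only constants.

Properties (i) and (ii) imply a risk of order at least $f\Delta$, even when arbitrary matrices $O$ are allowed in (2). To see this, average the rows of $\hat B$ over $k+1$ groups: $\mathcal J$, the rest of the first block, and each other block. Let $z\in\mathbb R^{k+1}$ be a unit vector orthogonal to the $k$ columns of averages.

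Suppose that the loss is at most $\epsilon f\Delta$ under prior $h$. By (ii), with probability tending to one, $z$ then has inner product $O(\epsilon\Delta)$ with $(m_0+\alpha_h,m_0,0,\dots,0)^\top$ and with the last $k-1$ coordinate vectors.

For small $\epsilon$, no unit vector has this property for both values of $h$. The $k+1$ vectors involved are bounded and have determinant $\pm m_0\Delta$. By (i), under one of the priors the loss exceeds $\epsilon f\Delta$ with probability at least $0.4$ for large $N$.

Similarly, the two loading spaces in (ii) are at an angle of order $\sqrt f\Delta$. Since the sine of the largest principal angle is a metric, the risk in that loss is at least of order $\sqrt f\Delta$.

### Many weak traits

Take $|\mathcal J|=\lfloor J/2\rfloor$, and let $v_0=\min_{|x|\le\eta}(p_0+x)(1-p_0-x)$. Set
$$
s=\sqrt{v_0/2}\ \frac{(NJ)^{1/4}}{\sqrt n},\qquad R=\lfloor\eta/s\rfloor,\qquad D=\lceil\log_2(10R)\rceil .
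$$
Then $N^{-1/2}\lesssim s\lesssim(\log N)^{-5}$ and $D\lesssim\log N$.

Markov's inequality states that a polynomial $w$ of degree at most $D$ satisfies $\max|w'|\le2D^2\max|w|$ on $[0,1]$. Hence $x$ is at uniform distance at least $1/(2D^2)$ from the span of $1,x^2,\dots,x^D$.

By duality, some signed measure of total variation 1 annihilates this span and gives $x$ an integral of at least $1/(2D^2)$. Doubling its negative and positive parts gives probability measures $\nu_0,\nu_1$. They have equal moments of orders $2,\dots,D$, and their means differ by at least $D^{-2}$.

Under prior $h$, let
$$
X=s\sum_{t=1}^R\sqrt{x_t}\,u_tv_t^\top .
$$
The $x_t$ are independent with law $\nu_h$. The entries of $u_t$, and those of $v_t$ on $\mathcal J$, are independent uniform signs. The other entries of $v_t$ are zero. Then $\|X\|_{\max}\le\eta$.

To verify (i), change the laws of the $x_t$ one at a time. Condition on the other $R-1$ terms and on the observed cells. Let $P^\circ$ be the response probabilities without term $t$, and put
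$$
\chi_{ij}=\frac{Y_{ij}-P^\circ_{ij}}{P^\circ_{ij}(1-P^\circ_{ij})}.
$$
The likelihood ratio with respect to $P^\circ$ is
$$
E_{x,u,v}\prod_{\omega_{ij}=1}(1+s\sqrt x\,u_iv_j\chi_{ij})=\sum_{A}s^{|A|}\Big(\int x^{|A|/2}d\nu_h\Big)\prod_{(i,j)\in A}\chi_{ij}.
$$
The sum runs over sets $A$ of observed cells in the columns $\mathcal J$ that meet every row and column an even number of times. Such a set has even size, and its size cannot be 2. The unmatched first moment therefore never appears.

Among all $NJ$ cells, the number of such sets of size $2d$ is at most
$$
\frac{E(\sum_iu_i)^{2d}\,E(\sum_jv_j)^{2d}}{(2d)!}\le\frac{\{(2d-1)!!\}^2}{(2d)!}(NJ)^d\le(NJ)^d .
$$
Each is observed with probability $\bar p^{2d}$. The products of the $\chi_{ij}$ are orthogonal, and $E\chi_{ij}^2\le1/v_0$.

Averaged over the observation pattern, the squared $L^2$ distance between the two likelihood ratios is thus at most
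$$
\sum_{d>D}(s^4\bar p^2NJ/v_0^2)^d=\sum_{d>D}4^{-d}\le4^{-D}.
$$
The $R$ replacements cost at most $R2^{-D}\le1/10$ in total variation.

For (ii), condition on the $x_t$ and put $\tau=s^2\sum_tx_t\le\eta s$. The entries $X_{ij}$ with $j\in\mathcal J$ are pairwise independent Rademacher sums of variance $\tau$. Hence $EH_{ij}=\varphi_2\tau+O(s^{3/2})$ and $EH_{ij}^2\lesssim s$.

It follows that $e=O_P(\sqrt s)$ and $\kappa=O_P(s+\sqrt{s/J})$. The column means fluctuate by $O_P(\sqrt{s/N})=O_P(s^{3/2})$ in root mean square. Also $\tau=s^2R\int x\,d\nu_h+O_P(s^{3/2})$.

Take $\alpha_h=\varphi_2s^2R\int x\,d\nu_h$, so that $\Delta\gtrsim s/(\log N)^2$. By Lemma 5, the error in (ii) is $O_P(s^{3/2}+s/\sqrt J)$. This is $o_P(\Delta)$ because $s\lesssim(\log N)^{-5}$ and $J\gtrsim(\log N)^{10}$. We obtain the first term of the theorem.

### One trait measured by few items

For an odd integer $D$, let $\rho_h$ put mass $2^{1-D}\binom Dr$ at $r\eta/D$, for $0\le r\le D$ and $r\equiv h\pmod 2$. Under prior $h$, let $X=\xi\mathbf 1_{\mathcal J}^\top$, where the $\xi_i$ are independent with law $\rho_h$. Put $\alpha_h=\int\varphi\,d\rho_h$.

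Integration against $\rho_1-\rho_0$ is $2^{1-D}$ times a $D$th finite difference. Moments of order below $D$ therefore agree. Since $\varphi^{(D)}\ge2^D(D-1)!$ on $[0,\eta]$,
$$
\Delta\ge2(\eta/D)^D(D-1)!\ge e^{-c_0D}
$$
for a constant $c_0\ge1$.

A respondent who answers fewer than $D$ items of $\mathcal J$ has the same response distribution under both priors. With $w=|\mathcal J|$, the total variation distance is thus at most $N(w\bar p)^D$, and it is zero if $w<D$.

We have $e,\kappa\lesssim\sqrt f$. By Lemma 5, the error in (ii) is $O_P(f+\sqrt{f/N})=O_P(f)$. So (ii) holds whenever $\sqrt f=o(\Delta)$.

Let $D_0$ be the least odd integer that is at least $\sqrt{\log(10N)}$. There are two cases.

- If $\bar p\le e^{-2c_0D_0}$, take $D=D_0$ and $w=\lfloor e^{-2c_0D_0}/\bar p\rfloor$. Then $N(w\bar p)^D\le1/10$ and $f\asymp e^{-2c_0D_0}N/n$, so $\sqrt f=o(\Delta)$.
- Otherwise take $D=3$ and $w=1$. Then $\Delta\asymp1$ and $f\asymp1/J=\bar pN/n$. This case includes complete data.

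In both cases, for a suitable $C_2$,
$$
f\Delta\gtrsim\frac Nn\,e^{-C_2\sqrt{\log N}},\qquad \sqrt f\Delta\gtrsim\sqrt{\frac Nn}\,e^{-C_2\sqrt{\log N}}, \tag{15}
$$
and the exponential factors are absent when $\bar p=1$. Taking the larger of the bounds from the two constructions proves the theorem. ∎

## 5.3 Proof of Theorem 3

The lower bound follows from the second inequality in (15).

For the upper bound, put $\epsilon=\sqrt{N\log N/n}$ and assume $\epsilon\le1$. Split the observed responses at random into two batches. Let $D_1,D_2$ be their $N\times J$ indicator matrices divided by $\bar p/2$.

Let $\tilde M$ minimize $\|\sigma(M')-D_1\circ Y\|$ over $\|M'\|_{\max}\le C$. With entrywise operations, define
$$
\hat M=D_2\circ\Big\{\tilde M+\frac{Y-\sigma(\tilde M)}{\sigma'(\tilde M)}\Big\},
$$
and let $\hat V$ be its leading right singular subspace of dimension $k$.

By matrix Bernstein, a matrix with independent centered entries whose sizes and variances are $O(1/\bar p)$ has norm $O(\epsilon\sqrt{NJ})$ with probability $1-N^{-2}$. In particular, $R=\sigma(\tilde M)-P$ satisfies this bound.

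Write $\Delta=\tilde M-M=U_1U_2^\top$, with squared row norms at most $2C$. Put $\beta_j=N^{-1}\sum_i\Delta_{ij}^2$. Since $\Delta_{ij}^2\lesssim R_{ij}\Delta_{ij}$, we have $\beta_j\lesssim\|U_1^\top R_{\cdot j}\|/N$. Therefore
$$
\frac1J\sum_j\beta_j^2\lesssim\frac{\|U_1\|_F^2\|R\|^2}{N^2J}\lesssim\epsilon^2. \tag{16}
$$

Decompose
$$
\hat M-M=(D_2\circ M-M)+D_2\circ\Big\{\Delta+\frac{Y-\sigma(\tilde M)}{\sigma'(\tilde M)}\Big\}.
$$
Given the first batch, the second term has independent entries. By Taylor's theorem, their means $H_{ij}$ satisfy $|H_{ij}|\lesssim\Delta_{ij}^2$. Hence $\|\hat M-M-H\|\lesssim\epsilon\sqrt{NJ}$ with probability $1-O(N^{-2})$.

The entries of $M$ and $\Delta$ are bounded, so (16) gives $\|H\|_F^2\lesssim\epsilon NJ$ and $\|M^\top H\|_F\lesssim\epsilon NJ$. Thus $\|\hat M^\top\hat M/(NJ)-G\|\lesssim\epsilon$. The Davis–Kahan theorem completes the proof. ∎

## 5.4 Proof of Proposition 1

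Fix an integer $R$, and let $N,J$ be multiples of $2^R$. Use (14) with $X=(\eta/R)\sum_{t\le R}u_tv_t^\top$. Choose the sign vectors so that each pattern in $\{\pm1\}^R$ occurs equally often among the respondents, and likewise among the items.

All rows and columns of $M$ then have the same mean, so every $b_j$ equals that mean. Strong convexity of $\varphi$ on $[-\eta,\eta]$ gives $b_j\ge m_0+c/R$.

Let $\langle\cdot,\cdot\rangle$ be the entrywise inner product divided by $NJ$, with norm $|\cdot|$. Let $M'$ be the fitted matrix, $M_0=m_0\mathbf 1\mathbf 1^\top$ and $\Delta=M'-M_0$. Hoeffding's inequality and a net argument give $\|Y-P\|=O_P(\sqrt N)$. Hence
$$
\tau:=\|Y-p_0\|/\sqrt{NJ}=\eta/R+o_P(1).
$$
The matrix $M_0$ is feasible, and $\Delta$ has rank at most $K_0+1$. Comparing likelihoods gives
$$
|\Delta|^2\lesssim\langle Y-p_0,\Delta\rangle\le\tau\sqrt{K_0+1}\,|\Delta| .
$$
Both $|\Delta|^2$ and $\langle Y-p_0,\Delta\rangle$ are therefore $O(K_0\tau^2)$.

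Shrinking $M'$ preserves feasibility, so $\langle Y-\sigma(M'),M'\rangle\ge0$. Since $\sigma$ is increasing,
$$
\langle\sigma(M')-p_0,M_0\rangle\le\langle\sigma(M')-p_0,M'\rangle\le\langle Y-p_0,M'\rangle\le O(K_0\tau^2)+o_P(1).
$$
A Taylor expansion gives the same upper bound for $\langle\Delta,M_0\rangle$. Consequently
$$
\frac1J\sum_j|\hat b_j|\le|M'|\le m_0+O(K_0/R^2)+o_P(1).
$$
Taking $R$ to be a sufficiently large multiple of $K_0$ proves the claim. ∎
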